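# A Short Proof of the Higher-Order Fritz John Conditions for Cone-Concave Set-Valued Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li, Teo and Yang proved Fritz John conditions of every order for the maximization of a set-valued map under a set-valued constraint. Their spaces are normed, both maps are cone-concave, and both ordering cones are pointed and convex with nonempty interior. Under the same hypotheses, we derive their necessary condition from one supporting hyperplane of the image of the problem, using no property of higher-order derivatives beyond the definition. One pair of multipliers serves all orders and all directions allowed in their theorem, for contingent as well as adjacent derivatives. Their sufficient condition follows from a single convex combination.

**Keywords:** Set-valued map, cone-concavity, $m^{th}$-order adjacent derivative, Fritz John condition, supporting hyperplane.

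## 1 Introduction

Multiplier rules for set-valued optimization are often expressed through derivatives whose graphs are tangent sets. In Ref. 1, Aubin and Frankowska defined such derivatives of every order. In Ref. 2, Corley obtained first-order Fritz John conditions. In Ref. 3, Götz and Jahn gave a multiplier rule for contingent epiderivatives; see Ref. 4 for an exposition. In Ref. 5, Li, Teo and Yang established conditions of arbitrary order for cone-concave maps. Their main result, Theorem 6.1 of that paper, is the subject of this note.

Higher-order conditions have also been developed with other tools. In Ref. 6, Khanh and Tuan worked with variational sets. In Ref. 7, Wang, Li and Teo used generalized contingent and adjacent derivatives for nonconvex problems. In Refs. 8-9, Anh and Khanh, and Tang and Yu, used radial derivatives.

The proof in Ref. 5 follows the scheme of Refs. 2-3: it differentiates first and separates afterwards. It shows that the $m^{th}$-order adjacent set of a convex set is convex, and deduces that a translate of the range of the derivative is convex. A sequential argument then shows that this translate misses an open cone. Finally, the two sets are separated and the properties of the multipliers are extracted. The second and the last of these steps are referred to Ref. 2.

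We reverse the order. The image of the problem, extended by the ordering cones, is a convex set with the origin on its boundary. Every difference quotient occurring in the theorem has its image components in the cone generated by this set. Hence a functional supporting the set at the origin is already the required multiplier. No lemma on tangent sets and no sequential argument by contradiction is needed, and the sign and complementarity conditions are read off from two inclusions.

The ingredients are classical. The extended image comes from image space analysis (Ref. 10). Derivative-free multiplier rules for convex set-valued problems go back to Borwein and Corley (Refs. 11-12), and the first half of our proof is a short version of that standard argument. Cones generated by an image or a graph also underlie Refs. 6 and 8. What we contribute is the direct route from these ideas to the theorem of Ref. 5. The only outside result used is the supporting hyperplane theorem, a form of the separation theorem on which Ref. 5 also relies.

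Section 2 states the problem. Sections 3 and 4 recall the tangent sets and the derivatives. Section 5 proves the necessary conditions. Section 6 proves the sufficient condition of Ref. 5, and shows that our construction misses no multiplier when the adjacent derivative has nonempty domain.

## 2 The Set-Valued Problem and Preliminaries

Let $X$, $Y$ and $Z$ be real normed spaces, with $Y\neq\{0\}$ as is tacit in Ref. 5. Let $S\subset Y$ and $D\subset Z$ be pointed convex cones that contain the origin and have nonempty interior. Then $0\notin\operatorname{int}S$ and $S+\operatorname{int}S\subset\operatorname{int}S$. We write $S^+$ and $D^+$ for the sets of continuous linear functionals that are nonnegative on $S$ and on $D$; the same notation is used for other sets.

Let $E\subset X$ be convex, and let $F:X\to2^Y$ and $G:X\to2^Z$. A subscript, as in $F_E$, denotes restriction, so that
$$\operatorname{Graph}(F_E-S)=\{(x,y)\mid x\in E,\ y\in F(x)-S\}.$$

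**Definition 2.1.** $F$ is $S$-concave on $E$ if
$$tF(x_1)+(1-t)F(x_2)\subset F(tx_1+(1-t)x_2)-S$$
for all $x_1,x_2\in E$ and $t\in(0,1)$. The $D$-concavity of $G$ is defined likewise.

When both maps are concave in this sense, the definition shows at once that $\operatorname{Graph}(F_E-S)$, $\operatorname{Graph}(G_E-D)$ and
$$\Gamma=\{(x,y,z)\mid x\in E,\ y\in F(x)-S,\ z\in G(x)-D\}$$
are convex.

We study the problem
$$\max F(x)\quad\text{s.t.}\quad x\in E,\ \ G(x)\cap D\neq\emptyset. \tag{1}$$
Its feasible set is $A=\{x\in E\mid 0\in G(x)-D\}$. Put $F(A)=\bigcup_{x\in A}F(x)$.

**Definition 2.2.** Let $x_0\in A$ and $y_0\in F(x_0)$. The point $x_0$ is a maximal solution of (1) at $y_0$ if $F(A)\cap(y_0+S)=\{y_0\}$. It is a weak maximal solution at $y_0$ if $F(A)\cap(y_0+\operatorname{int}S)=\emptyset$.

Since $0\notin\operatorname{int}S$, maximal solutions are weak maximal solutions.

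**Supporting Hyperplane Theorem** (see Ref. 13, Section 11). If a convex subset $Q$ of a real normed space has nonempty interior and has $0$ as a boundary point, then some nonzero continuous linear functional is nonpositive on $Q$.

## 3 Higher-Order Tangent Sets

Let $K$ be a subset of a normed space, let $p_0\in K$, and let $q_1,\dots,q_{m-1}$ be vectors, where $m\ge1$. For $h>0$, define the difference quotient
$$\Delta_h(p)=h^{-m}\Big(p-p_0-\sum_{i=1}^{m-1}h^iq_i\Big).$$

**Definition 3.1** (Ref. 1). A vector $r$ belongs to the contingent set $T_K^{(m)}(p_0,q_1,\dots,q_{m-1})$ if, for some sequence $h_n\to0^+$, there are $p_n\in K$ with $\Delta_{h_n}(p_n)\to r$. It belongs to the adjacent set $T_K^{\flat(m)}(p_0,q_1,\dots,q_{m-1})$ if this holds for every sequence $h_n\to0^+$.

Thus the adjacent set lies in the contingent set. The next two propositions are used only in Section 6. The first streamlines Theorem 4.1 of Ref. 5. The second adapts an argument known for second-order tangent sets (Ref. 14).

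**Proposition 3.1.** If $K$ is convex and $p_0,\dots,p_m\in K$, then
$$p_m-p_0\in T_K^{\flat(m)}(p_0,p_1-p_0,\dots,p_{m-1}-p_0).$$

*Proof.* For $0<h\le1/2$, we have $h+\dots+h^m<1$. So $p_0+\sum_{i=1}^mh^i(p_i-p_0)$ lies in $K$, and its difference quotient equals $p_m-p_0$. $\square$

**Proposition 3.2.** Let $K$ be convex and let $T=T_K^{\flat(m)}(p_0,q_1,\dots,q_{m-1})$ be nonempty. If a continuous linear functional $\ell$ is nonpositive on $T$, then it is nonpositive on $K-p_0$.

*Proof.* Fix $r\in T$, $p\in K$ and $t>0$. Given $h_n\to0^+$, choose $p_n\in K$ with $\Delta_{h_n}(p_n)\to r$. Then $p_n\to p_0$. For large $n$, the point $p_n+th_n^m(p-p_n)$ lies in $K$, and its quotient is
$$\Delta_{h_n}(p_n)+t(p-p_n)\to r+t(p-p_0).$$
This limit therefore belongs to $T$, so $\ell(r)+t\ell(p-p_0)\le0$. Divide by $t$ and let $t\to\infty$. $\square$

## 4 Higher-Order Derivatives for Set-Valued Maps

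Given $(x_0,y_0,z_0)\in\Gamma$ and directions $(u_i,v_i,w_i)\in X\times Y\times Z$, abbreviate
$$\sigma=(x_0,y_0,z_0,u_1,v_1,w_1,\dots,u_{m-1},v_{m-1},w_{m-1}).$$
Let $\sigma_F$ be this list without $z_0$ and the $w_i$, and let $\sigma_G$ be this list without $y_0$ and the $v_i$.

**Definition 4.1** (Refs. 1 and 5). The $(S\times D)$-directed $m^{th}$-order contingent and adjacent derivatives of $(F_E,G_E)$ are
$$D^{(m)}_{S\times D}(F_E,G_E)(\sigma)(x)=\{(y,z)\mid(x,y,z)\in T^{(m)}_\Gamma(\sigma)\},$$
$$D^{\flat(m)}_{S\times D}(F_E,G_E)(\sigma)(x)=\{(y,z)\mid(x,y,z)\in T^{\flat(m)}_\Gamma(\sigma)\}.$$
In the same way, $D_S^{\flat(m)}F_E(\sigma_F)$ and $D_D^{\flat(m)}G_E(\sigma_G)$ are the maps whose graphs are the adjacent sets of $\operatorname{Graph}(F_E-S)$ at $\sigma_F$ and of $\operatorname{Graph}(G_E-D)$ at $\sigma_G$.

## 5 Necessary Optimality Conditions for Problem (1)

The following result contains Theorem 6.1 of Ref. 5. That theorem concerns the adjacent derivative and allows the multipliers to depend on the order and the directions.

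**Theorem 5.1.** Let $F$ be $S$-concave and $G$ be $D$-concave on the convex set $E$. Let $x_0$ be a maximal or weak maximal solution of (1) at $y_0$, and let $z_0\in G(x_0)\cap D$. Then there are $\lambda\in S^+$ and $\mu\in D^+$, not both zero, such that $\mu(z_0)=0$ and
$$\lambda(y)+\mu(z)\le0 \tag{2}$$
for every $m\ge1$, all $(u_i,v_i,w_i)\in X\times S\times D$ with $1\le i\le m-1$, every $x\in X$, and every
$$(y,z)\in D^{(m)}_{S\times D}(F_E,G_E)(\sigma)(x).$$
In particular, (2) holds for every $(y,z)\in D^{\flat(m)}_{S\times D}(F_E,G_E)(\sigma)(x)$.

*Proof.* Put $P=S\times D$ and
$$Q=\{(y'-y_0,z')\mid(x',y',z')\in\Gamma\}.$$
The set $Q$ is convex, being an affine image of $\Gamma$. It contains $(0,z_0)$ and satisfies $Q-P\subset Q$. Since $(0,z_0)\in P$, we get $0\in Q$, and hence $-P\subset Q$. In particular, $Q$ has nonempty interior.

No point $(s,0)$ with $s\in\operatorname{int}S$ lies in $Q$. Otherwise some $x'\in E$ would satisfy $0\in G(x')-D$ and $y_0+s\in F(x')-S$, so $F(A)$ would meet $y_0+\operatorname{int}S$. Such points come arbitrarily close to $0$, so $0$ is a boundary point of $Q$. Thus some nonzero continuous linear functional $\ell(y,z)=\lambda(y)+\mu(z)$ is nonpositive on $Q$. From $-P\subset Q$ we obtain $\lambda\in S^+$ and $\mu\in D^+$. From $\pm(0,z_0)\in Q$ we obtain $\mu(z_0)=0$.

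For $(x',y',z')\in\Gamma$ and $h>0$, the $Y\times Z$ component of $\Delta_h(x',y',z')$ is
$$h^{-m}\Big[(y'-y_0,z')-\Big(\sum_{i=1}^{m-1}h^iv_i,\ z_0+\sum_{i=1}^{m-1}h^iw_i\Big)\Big]\in h^{-m}(Q-P)\subset h^{-m}Q. \tag{3}$$
So $\ell$ is nonpositive at these points and, by continuity, at their limits. This is (2). $\square$

**Remark 5.1.** Concavity served only to make $Q$ convex. The theorem therefore holds for arbitrary $E$, $F$ and $G$ for which $Q$ is convex.

Theorem 6.2 of Ref. 5 differentiates $F$ and $G$ separately. It assumes that one of them, say $G$, is locally Lipschitz at $x_0$. This means that, for some $M>0$,
$$G(x_1)\subset G(x_2)+M\|x_1-x_2\|B$$
for all $x_1,x_2$ near $x_0$, where $B$ is the unit ball. For completeness we deduce that result too, by the argument of Proposition 6.1 in Ref. 5.

**Corollary 5.1.** In Theorem 5.1, suppose also that $F$ or $G$ is locally Lipschitz at $x_0$. Then, for the same multipliers, orders and directions, (2) holds whenever $x\in X$, $y\in D_S^{\flat(m)}F_E(\sigma_F)(x)$ and $z\in D_D^{\flat(m)}G_E(\sigma_G)(x)$.

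*Proof.* Suppose that $G$ is locally Lipschitz; the other case is symmetric. Fix $h_n\to0^+$. Choose $(x_n,y_n)\in\operatorname{Graph}(F_E-S)$ and $(x_n',z_n')\in\operatorname{Graph}(G_E-D)$ whose quotients tend to $(x,y)$ and $(x,z)$. Then $x_n,x_n'\to x_0$ and $\|x_n-x_n'\|=o(h_n^m)$.

For large $n$, there is $z_n\in G(x_n)-D$ with $\|z_n-z_n'\|\le M\|x_n-x_n'\|$. The points $(x_n,y_n,z_n)$ lie in $\Gamma$, and their quotients tend to $(x,y,z)$. Theorem 5.1 now applies. $\square$

## 6 Sufficient Optimality Conditions for Problem (1)

A functional $\lambda\in S^+$ is *strictly positive* if it is positive on $S\setminus\{0\}$, and *definite positive* if it is positive on $\operatorname{int}S$. Suppose that $x_0\in A$, $y_0\in F(x_0)$ and
$$\lambda(y-y_0)\le0\quad\text{for all }y\in F(A). \tag{4}$$
By Definition 2.2, $x_0$ is then a maximal solution at $y_0$ if $\lambda$ is strictly positive, and a weak maximal solution if $\lambda$ is definite positive. This observation leads to Theorem 6.3 of Ref. 5.

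**Theorem 6.1.** Let $F$ be $S$-concave and $G$ be $D$-concave on the convex set $E$. Let $x_0\in A$, $y_0\in F(x_0)$ and $z_0\in G(x_0)\cap D$. For $1\le i\le m-1$, let $u_i\in A$, $v_i\in F(u_i)-S$ and $w_i\in G(u_i)\cap D$. Let $\tau$ be the list $\sigma$ formed with the directions $(u_i-x_0,v_i-y_0,w_i-z_0)$. Suppose that $\lambda\in S^+$ is strictly (definite) positive, that
$$\mu\in\big(T_D^{\flat(m)}(z_0,w_1-z_0,\dots,w_{m-1}-z_0)\big)^+,$$
and that $\lambda(y)+\mu(z)\le0$ for all $x\in A$ and all
$$(y,z)\in D_S^{\flat(m)}F_A(\tau_F)(x-x_0)\times D_D^{\flat(m)}G_A(\tau_G)(x-x_0). \tag{5}$$
Then $x_0$ is a maximal (weak maximal) solution of (1) at $y_0$.

*Proof.* The set $A$ is convex, being the section of $\operatorname{Graph}(G_E-D)$ at $z=0$. Hence $\operatorname{Graph}(F_A-S)$ and $\operatorname{Graph}(G_A-D)$ are convex.

Given $x\in A$ and $y\in F(x)$, choose $z\in G(x)\cap D$. Proposition 3.1, applied to these two graphs, puts $(y-y_0,z-z_0)$ in the product (5). Applied to $D$, it gives $\mu(z-z_0)\ge0$. Therefore
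$$\lambda(y-y_0)\le-\mu(z-z_0)\le0,$$
which is (4). $\square$

**Remark 6.1.** The proof in Ref. 5 uses an inclusion of the values of the $D$-directed derivative of $x\mapsto G_A(x)\cap D$ in the adjacent set of $D$. That inclusion can fail. For $m=1$, $Z=\mathbb R$, $D=\mathbb R_+$ and $G\equiv\{0\}$, the two sets are $(-\infty,0]$ and $[0,\infty)$. The proof above does not need it.

We finally show that nothing is lost by choosing the multipliers before differentiating.

**Theorem 6.2.** Let $F$ be $S$-concave and $G$ be $D$-concave on the convex set $E$. Let $x_0\in A$, $y_0\in F(x_0)$ and $z_0\in G(x_0)\cap D$. Fix $m$ and directions in $X\times S\times D$ such that $T_\Gamma^{\flat(m)}(\sigma)\neq\emptyset$. For $\lambda\in S^+$ and $\mu\in D^+$ with $\mu(z_0)=0$, the following are equivalent:

(i) $\lambda(y)+\mu(z)\le0$ for all $x\in X$ and $(y,z)\in D^{\flat(m)}_{S\times D}(F_E,G_E)(\sigma)(x)$;

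(ii) $\lambda(y-y_0)+\mu(z)\le0$ for all $x\in E$, $y\in F(x)$ and $z\in G(x)$.

If they hold and $\lambda$ is strictly (definite) positive, then $x_0$ is a maximal (weak maximal) solution of (1) at $y_0$.

*Proof.* Since $\lambda\in S^+$ and $\mu\in D^+$, statement (ii) says that $\ell=(\lambda,\mu)$ is nonpositive on $Q$. So (ii) implies (i) by (3).

Conversely, assume (i). Proposition 3.2, with $K=\Gamma$, gives $\lambda(y-y_0)+\mu(z-z_0)\le0$ for all $(x,y,z)\in\Gamma$. Since $\mu(z_0)=0$, (ii) follows.

Taking $x\in A$ and $z\in G(x)\cap D$ in (ii) gives (4), which proves the last assertion. $\square$

**Example 6.1.** Nonemptiness cannot be dropped from Theorem 6.2. Take $X=Y=Z=E=\mathbb R$, $S=D=\mathbb R_+$, $F(x)=\{x-x^2\}$, $G(x)=\{-x\}$ and $x_0=y_0=z_0=0$. For $\lambda,\mu\ge0$, statement (ii) holds exactly when $\lambda=\mu$.

Now let $m=2$ and $(u_1,v_1,w_1)=(0,1,0)$. Convergent quotients would require $x_n=O(h_n^2)$ and $y_n=h_n+O(h_n^2)$, which is incompatible with $y_n\le x_n$. So the adjacent set is empty, and (i) holds for all $\lambda$ and $\mu$.
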